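# Minimax Covariance Estimation for Markovian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of a Gaussian Markov process is determined by two functions of one variable, which suggests that it can be estimated at a univariate rate. The bound of Naepels and Panaretos (2026) for irregular and noisy observations is slower than this. We determine the minimax $L^2$ risk in their model up to constants, uniformly over the number of curves $n$, the number of points per curve $r\ge2$, the noise level and the modulus of continuity. For $\alpha$-Hölder kernels and bounded $r$, the rate improves from $n^{-\alpha/(3+2\alpha)}$ to $n^{-\alpha/(1+2\alpha)}$ with noise. Without noise, it improves from $n^{-\alpha/(3+\alpha)}$ to $(n\log n)^{-\alpha/(1+2\alpha)}$, which is faster than the rate of univariate regression. The estimator is explicit and contrasts observations from the same curve at many scales. A data-driven version needs neither the modulus nor the noise level, at an additive cost of order $(\log\log n)/n$ in mean squared error.

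## 1 Introduction

### 1.1 The statistical value of the Markov property

Covariance estimation from discretely observed curves is usually treated as a bivariate smoothing problem. Suppose that $n$ curves are each measured with noise at $r$ random times. Over general bivariate classes of smoothness $\alpha>1/2$, the optimal squared error is $n^{-1}+(nr^2)^{-\alpha/(\alpha+1)}$ (Yan and Yao, 2026). Essentially univariate rates are available when the sample paths lie in a reproducing kernel Hilbert space of Sobolev type (Cai and Yuan, 2010), but Brownian paths are too rough for this assumption.

Naepels and Panaretos (2026) proposed the Markov property as a different source of structure, and theirs is the work closest to this paper. They split the domain into $p$ bins and multiply the regression coefficients between adjacent bins. For a Gaussian Markov process whose covariance $K$ has modulus of continuity $w$, noise variance $\nu^2$ and $p\lesssim n$, their Theorem 4.1 states that

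$$
\mathbb E\|\widehat K^{\mathrm M}-K\|_2^2\lesssim \frac1n+\frac pn\Big(1\vee\frac{p^2}{r^2}\Big)\big(w(2/p)+\nu^2\big)+w(2/p)^2. \tag{1}
$$

In sparse designs few curves visit two adjacent bins, and (1) is then slower than the bivariate rate. No lower bound is given. The statistical value of the Markov assumption is therefore left open.

Other work on sparsely sampled Markov processes concerns the coefficients of a stochastic differential equation. Mohammadi, Santoro and Panaretos (2021) estimate them through mean and covariance smoothing. Aue, Hörmann and Ofner (2026) allow for dropout and give a lower bound for the diffusion coefficient. Our target is the covariance itself, and these coefficients need not exist.

### 1.2 Contributions

- **The minimax rate.** We prove matching upper and lower bounds for all $n$, $r\ge 2$, $\nu\in[0,1]$ and all moduli of continuity (Theorem 4.1). In particular, the middle term of (1) can be replaced by $\frac{p}{nr}(\nu^2+\frac1r)$. At low noise there is a further logarithmic gain, whose exact order we determine.
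- **An estimator that attains it.** The construction in Section 3 uses weighted averages over pairs of observations and works with two points per curve. It can be tuned from the data at a small additive cost (Theorem 4.5).

Several ingredients have precedents. Lin and Wang (2022) separate variance from correlation and estimate the noise variance from close pairs. Neighbouring observations serve as control variates in Leluc et al. (2023) and, for functional means, in Kassi and Patilea (2025). Correcting a pilot on batches of doubling size is the multilevel scheme of Krieg (2019). What we add is a weighting across scales suited to Markov increments, a way to recover the off-diagonal part at the same rate, and the matching information bound. The proofs are in the appendix.

### 1.3 Background and notation

**Observations.** Let $X_1,\dots,X_n$ be independent copies of a centered, measurable Gaussian process $X$ on $[0,1]$ with covariance $K$. We observe the pairs $(t_{ij},Y_{ij})$, where

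$$
Y_{ij}=X_i(t_{ij})+u_{ij},\qquad i\le n,\quad j\le r,\quad r\ge2 .
$$

The times are i.i.d. uniform, the errors are i.i.d. and centered, and curves, times and errors are independent. Fix $L\ge3$ and $\nu\in[0,1]$. The error law is unknown and satisfies

$$
\nu_0^2:=\mathbb Eu^2\le\nu^2,\qquad \mathbb Eu^4\le L\nu^2. \tag{2}
$$

A fourth moment is not listed among the assumptions for (1). However, the variance estimator behind (1) is quadratic in the errors, so it too needs one to have finite mean squared error.

**The covariance class.** A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Thus $\omega(h)\ge h$, and $\omega(ch)\le c\,\omega(h)$ for $c\ge1$. The process is Markov exactly when

$$
K(s,t)K(x,x)=K(s,x)K(x,t)\quad\text{for all } s\le x\le t \tag{3}
$$

(Doob, 1953). Let $\mathcal K(\omega,L)$ be the set of covariances satisfying (3) and

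$$
L^{-1}\le K(s,t)\le L,\qquad |K(s,t)-K(s',t)|\le L\,\omega(|s-s'|).
$$

By (3), a continuous Markov covariance with positive diagonal is positive everywhere. Moreover, a modulus of continuity is within a factor two of its least concave majorant. These classes therefore cover all the kernels to which (1) applies.

**Dyadic projections.** The *cells* of level $k$ are the dyadic intervals of length $2^{-k}$. Let $P_k(x,t)$ equal $2^k$ when $x$ and $t$ share such a cell, and $0$ otherwise. We also write $P_k$ for the associated orthogonal projection. For $k\ge1$ and $x<1/2$, the function $P_k^+(x,\cdot)=P_k(x+2^{-k},\cdot)$ is the uniform density on the next cell to the right. We put $k_0=\lfloor\log_2r\rfloor$.

All norms are $L^2$ norms. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$.

## 2 The Markov property as a monotonicity constraint

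Let $\sigma(t)^2=K(t,t)$ and $A(t)=-\log\operatorname{corr}(X(0),X(t))$. By (3),

$$
K(s,t)=\sigma(s)\sigma(t)e^{-|A(s)-A(t)|},\qquad A\text{ nondecreasing},\qquad 0\le A\le2\log L .
$$

Both $\sigma$ and $A$ have modulus $O(\omega)$. Since $A$ is monotone, its oscillations over the cells of any one level have a bounded sum. On average, then, the standardized process $X/\sigma$ has increments of at most Brownian size, however rough $K$ may be.

To account for the noise, define

$$
v=\sigma^2+\nu_0^2,\qquad q=(1-\nu_0^2/v)^{1/2},\qquad \Gamma(s,t)=\frac{K(s,t)}{\sqrt{v(s)v(t)}}=q(s)q(t)e^{-|A(s)-A(t)|}.
$$

Then $v\in[1/L,2L]$ and $\Gamma\in[\lambda,1]$, where $\lambda=1/(2L^2)$. The function $q$ has modulus $O(\nu^2\omega)$.

Let $F(x)$ be the average of $\Gamma(x,\cdot)$ over the half of $[0,1]$ that does not contain $x$. For $x<1/2$, let $\varphi_k(x)=\int P_k^+(x,t)\Gamma(x,t)\,dt$.

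**Proposition 2.1.** *For $s\le t$,*

$$
\frac{K(s,t)}{\sqrt{v(s)v(t)}}=
\begin{cases}
(1-\nu_0^2/v(t))\,F(s)/F(t), & t<1/2,\\
F(s)F(t)\big/\big(2\int_0^{1/2}F\big), & s<1/2<t,\\
(1-\nu_0^2/v(s))\,F(t)/F(s), & s>1/2 .
\end{cases} \tag{4}
$$

*Moreover, $F=(P_kF)\,\varphi_k/P_k\varphi_k$ on $[0,1/2)$ for every $k\ge1$.*

Formula (4) is an averaged analogue of the endpoint factorization in Appendix B of Naepels and Panaretos (2026). It reduces the problem to estimating $v$, $F$ and $\nu_0^2$. The second identity allows the fine structure of $F$ to be learned from nearby pairs.

## 3 Covariance estimation by within-curve contrasts

### 3.1 Pair statistics

A *pilot* is a measurable function $\tilde v:[0,1]\to[1/L,2L]$. Given a pilot and a batch of $N$ curves, put $S_{ij}=Y_{ij}/\sqrt{\tilde v(t_{ij})}$. For a probability density $W$ on $[0,1]^2$ and a function $H(y,z)$, define

$$
U[W;H]=\frac1{Nr(r-1)}\sum_{i=1}^N\sum_{j\ne l}W(t_{ij},t_{il})\,H(S_{ij},S_{il}).
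$$

We write $U[a,b;H](x)$ for this statistic when $W(s,t)=a(x,s)b(x,t)$.

### 3.2 Updating the variance function

Call a pair of integers $(J,m)$ *admissible* if $1\le m\le J-k_0+1$. Set

$$
Q=\frac1m\sum_{k=k_0}^{k_0+m-1}P_k .
$$

Given a current pilot $\tilde v$, standardize the batch using $\bar v=P_J\tilde v$. The updated pilot is

$$
\bar v\cdot\Big\{U[P_{k_0},P_0;y^2]+U[Q,P_{k_0};y^2-z^2]+U[P_J,Q;y^2-z^2]\Big\}, \tag{5}
$$

clipped to $[1/L,2L]$. The expectations of the three terms telescope, so (5) is unbiased for $P_Jv$ whatever the pilot. A good pilot makes the differences small, and averaging over $m$ scales divides the leading variance term by $m$.

### 3.3 From the variance function to the kernel

Take a pilot $\tilde v$, a fresh batch, and integers $k_0\le k\le J'\le J$. On $[0,1/2)$, compute

$$
\widehat F_0=U[P_k,P_1^+;yz],\qquad \widehat\varphi=1-U[P_{J'},P_k^+;(y-z)^2/2].
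$$

Clip both to $[\lambda,1]$ and set $\widehat F=\widehat F_0\,\widehat\varphi/P_k\widehat\varphi$. On the other half of the interval, apply the same construction after the reflection $t\mapsto1-t$.

Let $\hat\nu_0^2$ be the statistic $U[W;(y-z)^2/2]$ with $W=P_J$, computed from the unstandardized $Y_{ij}$ and clipped to $[0,1]$. We obtain $\widehat K$ by substituting $\tilde v$, $\widehat F$ and $\hat\nu_0^2$ in (4) and extending by symmetry.

### 3.4 The complete estimator

If $n<8$, take $\widehat K\equiv1$. Otherwise, let $I$ be the largest integer with $2^{I+3}\le n$. Start from $\tilde v\equiv1$ and apply (5) on disjoint batches of sizes $1,2,4,\dots,2^I$. Then apply Section 3.3 on a further batch of size $2^I$.

The tuning and the rate are both expressed through

$$
\eta_p=\nu^2+\frac1p+\omega(1/p)^2,\qquad \ell(p)=\log\Big(1+\frac1{r\eta_p}\Big),\qquad \Phi(p)=\frac{p}{r^2\,\omega(1/p)^2\,\ell(p)} .
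$$

One may read $\Phi(p)$ as the number of curves needed to detect a bump of width $1/p$ and height $\omega(1/p)$ in $\sigma$. For real $x>0$, define

$$
p_x=\min\{p\in[r,\infty):\Phi(p)\ge x\},\qquad R_x=\frac1x+\omega(1/p_x)^2. \tag{6}
$$

Since $\Phi$ is continuous and $\Phi(p)\ge p/r$, the minimum exists and $p_x\le(1\vee x)r$.

Let $\gamma\in(0,1]$ be a small constant depending only on $L$, fixed in the proof. On a batch of size $N$ we use the following choices.

1. If $[r,p_{\gamma N})$ contains a power of two, let $p=2^J$ be the largest one and let $m=\lceil\log_2(1+1/(r\eta_p))\rceil$. Otherwise let $J=k_0$, $p=2^J$ and $m=1$.
2. On the last batch, also let $k=k_0\vee\lceil m/2\rceil$. Take $J'=J$ if $\omega(1/p)\le m^2/p$, and $J'=k\vee(J-\lfloor\log_2m\rfloor)$ otherwise.

## 4 Rates of convergence

### 4.1 Minimax mean squared error

**Theorem 4.1.** *Let $L\ge3$. There are constants $c,C>0$ depending only on $L$ such that, for all $n\ge1$, $r\ge2$, $\nu\in[0,1]$ and every modulus $\omega$,*

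$$
cR_n\le\inf_{\widetilde K}\,\sup\,\mathbb E\|\widetilde K-K\|^2\le CR_n .
$$

*The infimum is over all estimators. The supremum is over $K\in\mathcal K(\omega,L)$ and error laws satisfying (2). The estimator of Section 3.4 attains the upper bound. The lower bound holds even if the errors are known to be $\mathcal N(0,\nu^2)$.*

The logarithm in $\ell$ has a simple interpretation. A second observation at distance $\Delta$ supplies information of order $1/(\Delta+\eta_p)$ about a local change in $\sigma$. Integrating over $0<\Delta<1/r$ gives $\ell(p)$.

Discarding the logarithmic gain gives a bound of the same form as (1).

**Corollary 4.2.** *For every $1\le p\le nr$,*

$$
\mathbb E\|\widehat K-K\|^2\lesssim\frac1n+\frac p{nr}\Big(\nu^2+\frac1r\Big)+\omega(1/p)^2 .
$$

With $w\asymp\omega$, this is at least as good as (1) for every $p$. The term in $\nu^2$ is smaller by the factor $r(1\vee p^2/r^2)$. The term $p/(nr^2)$ is below $1/n$ when $p\le r$, and is otherwise smaller than its counterpart in (1) by a factor of order at least $p$.

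**Corollary 4.3.** *For $\omega(h)=h^\alpha$ with $0<\alpha\le1$, the minimax mean squared error is of order*

$$
\frac1n+(nr^2\Lambda)^{-\frac{2\alpha}{2\alpha+1}},\qquad \Lambda=\log\Big(1+\frac1{r\{\nu^2+(nr)^{-1}+(nr)^{-2\alpha}\}}\Big).
$$

| Design | Noise | Rate from (1) | Minimax rate |
|---|---|---|---|
| Sparse ($r$ bounded) | $\nu>0$ | $n^{-\alpha/(3+2\alpha)}$ | $n^{-\alpha/(1+2\alpha)}$ |
| | $\nu=0$ | $n^{-\alpha/(3+\alpha)}$ | $(n\log n)^{-\alpha/(1+2\alpha)}$ |
| Mixed | $\nu>0$ | $(nr^2)^{-\alpha/(3+2\alpha)}$ | $(nr)^{-\alpha/(1+2\alpha)}$ |
| | $\nu=0$ | $(nr^2)^{-\alpha/(3+\alpha)}$ | $(nr^2\Lambda)^{-\alpha/(1+2\alpha)}$ |
| Dense | $\nu>0$ | $n^{-\alpha/(1+2\alpha)}$ | $n^{-1/2}$ |
| | $\nu=0$ | $n^{-\alpha/(1+\alpha)}$ | $n^{-1/2}$ |

*Table 1. Root mean squared error for fixed $\alpha$ and $\nu$. Each mixed rate applies until it meets the corresponding dense rate.*

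With fixed positive noise, the parametric rate begins at $r\asymp n^{1/(2\alpha)}$. This is also the threshold in the general bivariate problem, so the Markov property pays off below it.

Without noise the threshold moves, and its form changes at $\alpha=1/4$. For fixed $\alpha>1/4$, we have $\Lambda\asymp\log n$ throughout $r\le n^{1/(4\alpha)}$, and the threshold is $r\asymp n^{1/(4\alpha)}/\sqrt{\log n}$. For $\alpha\le1/4$, the nonparametric term becomes $(nr)^{-2\alpha}$ once $r\ge n^{2\alpha/(1-2\alpha)}$. This is the squared error of interpolation from $nr$ points, and the threshold is then $r\asymp n^{1/(2\alpha)-1}$.

**Remark 4.4.** The output $\widehat K$ need not be a Markov covariance. The class $\mathcal K(\omega,L)$ is compact, so $\widehat K$ may be replaced by its nearest point in a finite $n^{-1/2}$-net of the class. This gives a Markov covariance with the same rate.

### 4.2 Unknown regularity and noise level

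The choices in Section 3.4 depend on $\omega$ and $\nu$. Instead, at each stage one can compute the outputs for all permitted integer parameters with $2^J\le nr$, and choose among them on a second batch of the same size. The selection rule is given in Appendix A.5. Denote the resulting estimator by $\widehat K^{\mathrm{ad}}$.

**Theorem 4.5.** *The estimator $\widehat K^{\mathrm{ad}}$ depends only on the data and on $L$. For all $n,r,\nu,\omega$ as in Theorem 4.1, and with the same supremum,*

$$
\sup\,\mathbb E\|\widehat K^{\mathrm{ad}}-K\|^2\lesssim R_n+\frac{\log\log(n+2)}n .
$$

It is therefore minimax whenever $R_n\gtrsim(\log\log n)/n$. This includes all designs with bounded $r$.

## 5 Concluding remarks

Under the Markov property, covariance estimation has the difficulty of a univariate problem. The nonparametric lower bound perturbs only $\sigma$ and keeps a Brownian correlation fixed. The variance function is thus the hardest part of the kernel to estimate, and within-curve dependence helps to estimate it when the noise is small.

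We have assumed a zero mean and a uniform design, and our estimators use the bound $L$. We have not optimized the constants or studied finite-sample performance. We do not know whether the additive term in Theorem 4.5 can be removed. The optimal rate for losses involving the inverse covariance, such as kriging error, is a further question.

## References

- Aue, A., Hörmann, S. and Ofner, M. (2026). Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. arXiv:2609.23617.
- Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.
- Doob, J. L. (1953). *Stochastic Processes*. Wiley.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.
- Kassi, O. and Patilea, V. (2025). Optimal inference for the mean of random functions. arXiv:2504.11025.
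- Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49. arXiv:1705.04567.
- Leluc, R., Portier, F., Segers, J. and Zhuman, A. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.
- Lin, Z. and Wang, J.-L. (2022). Mean and covariance estimation for functional snippets. *J. Amer. Statist. Assoc.* 117. arXiv:2006.03211.
- Mohammadi, N., Santoro, L. and Panaretos, V. M. (2021). Nonparametric estimation for SDE with sparsely sampled paths: an FDA perspective. arXiv:2110.14433.
- Naepels, U. and Panaretos, V. M. (2026). Inference for functional data under Markov constraints. arXiv:2604.18229.
- Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
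- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 768–774.

## Appendix A: Proofs and technical details

### A.1 The factorization

*Proof of Proposition 2.1.* For $s\le t$ we have $\Gamma(s,t)=f(s)g(t)$, where $f=qe^A$ and $g=qe^{-A}$. Let $\bar f$ be the mean of $f$ on the left half of the interval, and $\bar g$ the mean of $g$ on the right half. Then $F=\bar gf$ on the left, $F=\bar fg$ on the right, and $2\int_0^{1/2}F=\bar f\bar g$. Together with $fg=1-\nu_0^2/v$, this gives (4).

On each level-$k$ cell in the left half, both $F$ and $\varphi_k$ are positive multiples of $f$. This gives the second identity. ∎

### A.2 The upper bound

#### Proof of the main result

In the following lemmas, the pilot $\tilde v$ is deterministic, $e=\|\tilde v-v\|^2\le4L^2$, the batch has size $N$, and $p=2^J$. Put

$$
\mathcal B=\frac1N+\omega(1/p)^2+\frac{p}{Nr^2m}\big\{1+2^mr(\eta_p+e)\big\}.
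$$

Admissibility implies $2^m\le4p/r$. The constants in the lemmas do not depend on $\gamma$.

**Lemma A.1.** *For admissible $(J,m)$, the updated pilot $\hat v$ satisfies $\mathbb E\|\hat v-v\|^2\lesssim\mathcal B$.*

**Lemma A.2.** *We have $R_x\le144^2R_{2x}$ for all $x>0$. The pair $(J,m)$ of Section 3.4 is admissible and satisfies $\nu^2m\le2$ and $\mathcal B\lesssim R_{\gamma N}+\gamma e$.*

**Lemma A.3.** *With the choices of Section 3.4, the estimator of Section 3.3 satisfies $\mathbb E\|\widehat K-K\|^2\lesssim e+\mathcal B$.*

*Proof of the upper bound in Theorem 4.1.* The case $n<8$ is trivial. Let $e_i$ be the mean squared error of the pilot after the batch of size $2^i$, and $e_{-1}$ that of the initial pilot. Conditioning on the earlier batches, Lemmas A.1 and A.2 give

$$
e_i\le C_1\big(R_{\gamma2^i}+\gamma e_{i-1}\big), \tag{7}
$$

with $C_1\ge1$ depending only on $L$. Take $\gamma=1/(2\cdot144^2C_1)$ and $C_2=2C_1\vee4L^2$.

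We have $e_{-1}\le C_2R_{\gamma/2}$, because $R_{\gamma/2}\ge1$. If $e_{i-1}\le C_2R_{\gamma2^{i-1}}$, then (7) and the doubling bound give

$$
e_i\le(C_1+C_2/2)R_{\gamma2^i}\le C_2R_{\gamma2^i}.
$$

Hence $e_I\lesssim R_{\gamma2^I}$. Applying Lemmas A.2 and A.3 conditionally on the last pilot gives $\mathbb E\|\widehat K-K\|^2\lesssim R_{\gamma2^I}$. Finally, $2^I>n/16$ and $R_x$ is nonincreasing, so a bounded number of doublings gives $R_{\gamma2^I}\lesssim R_n$. ∎

#### Proofs of the technical lemmas

We first record two moment bounds. For one curve, write $\mathbb E_{s,t}$ for expectation given $t_1=s$ and $t_2=t$.

**Lemma A.4.** *Let $W_1,W_2$ be the marginals of $W$, and let $M(s,t)=\mathbb E_{s,t}H(S_1,S_2)^2$. Then*

$$
N\operatorname{var}U[W;H]\le4\iint W(s,t)\Big\{1+\frac{W_1(s)+W_2(t)}r+\frac{W(s,t)}{r^2}\Big\}M(s,t)\,ds\,dt .
$$

*When $W(s,t)=a(s)b(t)$, the integrand is $a(1+a/r)\,b(1+b/r)\,M$.*

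*Proof.* We use the counting argument of Hoeffding (1948), conditionally on the curve $X$. The variables $z_j=(t_j,u_j)$ are then i.i.d. Write $G(z_j,z_l)$ for a summand of the statistic. Let $G_0$ be its conditional mean. Let $G_1(z_j)$ and $G_2(z_l)$ be obtained by integrating out the other argument.

Expand the square of the average over $j\ne l$, and take expectations given $X$.

- Products with no common index have expectation $G_0^2$.
- Products with one common index form a proportion at most $4/r$. Each has expectation at most $\mathbb E[G_1^2+G_2^2\mid X]$.
- Products with two common indices form a proportion at most $4/r^2$. Each has expectation at most $\mathbb E[G^2\mid X]$.

By Cauchy–Schwarz, $\mathbb EG_0^2\le\iint WM$ and $\mathbb EG_i^2\le\iint W_iWM$ for $i=1,2$. Also $\mathbb EG^2=\iint W^2M$. Independence of the curves completes the proof. ∎

**Lemma A.5.** *Let $d=|\tilde v-v|$. Then*

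$$
\begin{aligned}
\mathbb E_{s,t}(S_1^2-S_2^2)^2&\lesssim|A(s)-A(t)|+\nu^2+d(s)^2+d(t)^2,\\
\mathbb E_{s,t}(S_1-S_2)^4&\lesssim|A(s)-A(t)|^2+\nu^2+d(s)^2+d(t)^2 .
\end{aligned}
$$

*Both $\mathbb E_{s,t}S_1S_2$ and $1-\frac12\mathbb E_{s,t}(S_1-S_2)^2$ equal $\Gamma(s,t)+O(d(s)+d(t))$.*

*Proof.* Let $\xi=X/\sigma$. We have $|\sigma^2/\tilde v-1|\lesssim d+\nu^2$, where $d$ and $\nu$ are bounded. Therefore (2) gives

$$
\mathbb E_{s,t}(S_1^2-\xi(s)^2)^2+\mathbb E_{s,t}(S_1-\xi(s))^4\lesssim d(s)^2+\nu^2 ,
$$

and likewise for $S_2$. The variable $\xi(s)-\xi(t)$ is Gaussian with variance at most $2|A(s)-A(t)|$. This gives the second inequality. Applying Cauchy–Schwarz to $(\xi(s)-\xi(t))^2(\xi(s)+\xi(t))^2$ gives the first.

For the last assertion, let $\rho=v/\tilde v$. Then $\mathbb E_{s,t}S_1^2=\rho(s)$, $\mathbb E_{s,t}S_1S_2=\Gamma(s,t)\sqrt{\rho(s)\rho(t)}$, and $|\rho-1|\le Ld$. ∎

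*Proof of Lemma A.1.* Let $\rho=v/\bar v$. The expression in braces in (5) has mean

$$
P_{k_0}\rho+(Q\rho-P_{k_0}\rho)+(P_J\rho-Q\rho)=P_J\rho .
$$

Since $\bar v$ is constant on level-$J$ cells, (5) has mean $P_Jv$. Its squared bias is $O(\omega(1/p)^2)$. Clipping cannot increase the error and $\bar v\le 2L$, so it remains to bound the integrated variances of the three terms. By Lemma A.4, the first is $O(1/N)$.

For the other two, let $M(s,t)=\mathbb E_{s,t}(S_1^2-S_2^2)^2$. We have $\|\bar v-v\|^2\lesssim e+\omega(1/p)^2$. For $k\le k'$, Lemma A.5 and the monotonicity of $A$ give

$$
\iiint P_{k'}(x,s)P_k(x,t)M(s,t)\,dx\,ds\,dt=\iint P_kM\lesssim2^{-k}+\eta_p+e. \tag{8}
$$

Indeed, $\iint P_k(s,t)|A(s)-A(t)|\,ds\,dt$ is at most $2^{-k}$ times the sum of the oscillations of $A$ over the level-$k$ cells.

In what follows, sums run over $k_0\le k<k_0+m$. Pointwise, $\sum_{k'\le k}P_{k'}\le2^{k+1}$, and hence $Q^2\le4m^{-2}\sum_k2^kP_k$. It follows that

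$$
Q(1+Q/r)\le\sum_kc_kP_k,\qquad c_k=\frac1m+\frac{4\cdot2^k}{rm^2},
$$

where

$$
\sum_kc_k\lesssim\frac{2^m}{m},\qquad \sum_kc_k2^{-k}\le\frac8{rm}.
$$

For the second term of (5), we have $1+P_{k_0}/r\le2$. By Lemma A.4 and (8), $N$ times its integrated variance is

$$
\lesssim\sum_kc_k\Big(\frac1r+\eta_p+e\Big)\lesssim\frac p{rm}\Big(\frac1r+\eta_p+e\Big).
$$

For the third term, we have $1+P_J/r\le3p/r$, and the corresponding quantity is

$$
\lesssim\frac pr\sum_kc_k(2^{-k}+\eta_p+e)\lesssim\frac p{r^2m}\{1+2^mr(\eta_p+e)\}.
$$

Both are $O(N\mathcal B)$. ∎

*Proof of Lemma A.2.* **Doubling.** Let $p\ge r$ be real and $c\ge1$. Put

$$
\theta=\frac{\omega(1/(cp))^2}{\omega(1/p)^2}\le1,\qquad \eta'=\nu^2+\omega(1/p)^2+\frac1{cp}.
$$

Since $\eta_{cp}\ge\theta\eta'$, concavity of the logarithm gives $\theta\ell(cp)\le\log(1+1/(r\eta'))$.

If $\nu^2+\omega(1/p)^2\ge1/p$, then $\eta'\ge\eta_p/2$, and the right side is at most $2\ell(p)$. Otherwise $r\eta_p\le2$, so $\ell(p)\ge1/3$. As $\eta'\ge\eta_p/c$, the right side is then at most $(1+3\log c)\ell(p)$.

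In both cases $\theta\ell(cp)\le6\sqrt c\,\ell(p)$, that is, $\Phi(cp)\ge\sqrt c\,\Phi(p)/6$. Hence $p_{2x}\le144p_x$ and $R_x\le144^2R_{2x}$.

**Tuning.** In both cases of Section 3.4 we have $2p\ge p_{\gamma N}$. Therefore $1/N+\omega(1/p)^2\le4R_{\gamma N}$. In the second case, $p\le r$ and $m=1$, so the last term of $\mathcal B$ is $O(1/N)$ and all the claims follow.

In the first case, $1+1/(r\eta_p)\le2p/r\le2^{J-k_0+1}$, which proves admissibility. Also $m\le1+1/\eta_p$, so $\nu^2m\le2$. Finally,

$$
2^mr\eta_p\le2(1+r\eta_p),\qquad m\ge1\vee\ell(p),\qquad r\eta_p\le1/\ell(p),\qquad \Phi(p)<\gamma N .
$$

The last term of $\mathcal B$ is thus at most

$$
\frac{6p}{Nr^2\ell(p)}\Big(1+\frac e{\eta_p}\Big)\le6\gamma\,\omega(1/p)^2\Big(1+\frac e{\eta_p}\Big)\le6\gamma\{\omega(1/p)^2+e\}.\qquad∎
$$

*Proof of Lemma A.3.* Put $p'=2^{J'}$. Since $k_0\ge1$, admissibility gives $m\le J$, and so $k_0\le k\le J'\le J$.

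All quantities substituted in Proposition 2.1 are bounded, and all denominators and pilots are bounded away from zero. Averaging and $P_k$ are contractions. The substitutions are therefore Lipschitz in $L^2$. By reflection, it suffices to bound the errors of $\hat\nu_0^2$ and, on $[0,1/2)$, of $\widehat F_0$ and $\widehat\varphi$, before clipping.

**The noise variance.** We have $\mathbb E(X(s)-X(t))^2\lesssim|A(s)-A(t)|+\omega(|s-t|)^2$. Integrating against $P_J$ shows that the bias is $O(1/p+\omega(1/p)^2)=O(\omega(1/p))$. The same bound and (2) give $\iint P_JM\lesssim\eta_p$ for this statistic. The marginals of $P_J$ equal one, so Lemma A.4 gives

$$
\mathbb E(\hat\nu_0^2-\nu_0^2)^2\lesssim\omega(1/p)^2+\frac1N+\frac{p\,\eta_p}{Nr^2}\lesssim\mathcal B .
$$

**The coarse profile.** Lemmas A.4 and A.5 give $\mathbb E\|\widehat F_0-P_kF\|^2\lesssim e+2^k/(Nr)$. Our choice of $k$ satisfies

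$$
2^k\lesssim r+\frac{2^m}m\lesssim r+\frac p{rm},\qquad 2^k\lesssim\frac{r2^m}m\lesssim\frac pm. \tag{9}
$$

The first bound shows that $2^k/(Nr)\lesssim\mathcal B$.

**The fine profile.** By Lemma A.5, $\|\mathbb E\widehat\varphi-P_{J'}\varphi_k\|^2\lesssim e$. On each level-$J'$ cell, $\varphi_k$ is a multiple of $qe^A$ with coefficient at most one. The oscillations of $A$ over these cells are each $O(\omega(1/p'))$ and have a bounded sum. Hence

$$
\|P_{J'}\varphi_k-\varphi_k\|^2\lesssim\omega(1/p')/p'+\nu^4\omega(1/p')^2 .
$$

Applied to pairs of adjacent cells, the same reasoning gives

$$
\int_0^{1/2}\!\!\int P_k^+(s,t)|A(s)-A(t)|^2\,dt\,ds\lesssim2^{-k}\omega(2^{-k}).
$$

We have $(1+P_{J'}/r)(1+P_k^+/r)\lesssim p'2^k/r^2$. Lemmas A.4 and A.5 now yield

$$
\mathbb E\|\widehat\varphi-\varphi_k\|^2\lesssim e+\frac{p'2^k(\nu^2+e)}{Nr^2}+\frac{p'\omega(2^{-k})}{Nr^2}+\frac{\omega(1/p')}{p'}+\nu^4\omega(1/p')^2 .
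$$

The second term is $O(\mathcal B)$ by (9). For the last three we distinguish two cases.

If $\omega(1/p)\le m^2/p$, then $p'=p$, and the last two terms are each at most $\omega(1/p)^2$. Concavity gives $\omega(2^{-k})\le m^22^{-k}\le m^22^{-m/2}\lesssim1/m$. So the third term is $O(\mathcal B)$.

If $\omega(1/p)>m^2/p$, then $p/m\le p'\lesssim p/m$ by (9). The third term is again $O(\mathcal B)$. Moreover,

$$
\omega(1/p')/p'\le m^2\omega(1/p)/p\le\omega(1/p)^2,\qquad \nu^4\omega(1/p')^2\le(\nu^2m)^2\omega(1/p)^2\le4\omega(1/p)^2.\qquad∎
$$

### A.3 The lower bound

Write $\mathsf H(P,P')=1-\int\sqrt{dP\,dP'}$, so that $\mathsf H\le1\wedge\mathrm{KL}$. We use the following form of Assouad's lemma (Tsybakov, 2009, Theorem 2.12 with Lemma 2.3). Suppose that laws indexed by $\{0,1\}^d$ satisfy $1-\mathsf H\ge a$ for every pair of neighbouring vertices. Then every estimator of the vertex has maximal expected Hamming error at least $da^2/4$.

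Throughout, the errors are $\mathcal N(0,\nu^2)$. They satisfy (2) because $L\ge3$.

**The parametric term.** Consider $K(s,t)=\tau+s\wedge t$ with $\tau\in\{1,1+n^{-1/2}\}$. Both kernels belong to $\mathcal K(\omega,L)$, and their squared distance is $1/n$. The law of the data given the $X_i(0)$ does not depend on $\tau$. Hence $\mathsf H\le1/(4n)$ for one curve, and $1-\mathsf H\ge3/4$ for the whole sample. The lemma with $d=1$ gives a lower bound of order $1/n$.

**The hypercube.** Let $p=p_n$, $h=1/p$, $\varepsilon=\omega(h)$ and $\eta=\eta_p$. With $\psi(x)=\max\{0,\min(x,1-x)\}$, define

$$
\theta_b(t)=\frac\varepsilon4\sum_{k=1}^{\lfloor p\rfloor}b_k\psi(pt-k+1),\qquad K_b(s,t)=e^{\theta_b(s)+\theta_b(t)}(1+s\wedge t),\qquad b\in\{0,1\}^{\lfloor p\rfloor}.
$$

The kernel $K_b$ is the covariance of the Markov process $e^{\theta_b}Z$, where $Z(t)$ is a Brownian motion evaluated at time $1+t$. We have $0\le\theta_b\le1/8$, and concavity gives $|\theta_b(s)-\theta_b(t)|\le\omega(|s-t|)/4$. It follows that $K_b\in\mathcal K(\omega,3)\subset\mathcal K(\omega,L)$.

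For $\delta=\theta_{b'}-\theta_b$, we have $|K_{b'}(s,t)-K_b(s,t)|\ge|\delta(s)+\delta(t)|$. Therefore

$$
\|K_{b'}-K_b\|^2\ge2\|\delta\|^2\gtrsim\varepsilon^2h\sum_k|b_k-b_k'|. \tag{10}
$$

**Lemma A.6.** *For neighbouring $b$ and $b'$, the laws of the data from one curve satisfy $\mathsf H\lesssim\varepsilon^2r^2h\,\ell(p)=1/\Phi(p)$.*

*Proof of the lower bound in Theorem 4.1.* Since $\Phi(p_n)\ge n$, the lemma gives $\mathsf H\le C_3/n$ per curve, for an absolute constant $C_3$. If $n\ge2C_3$, the whole sample has $1-\mathsf H\ge(1-C_3/n)^n\ge e^{-2C_3}$. Rounding an estimator to the nearest $K_b$ at most doubles its error. Assouad's lemma and (10) then give a risk of order at least $\varepsilon^2$. If $n<2C_3$, the parametric bound suffices, because $R_n\le2$. ∎

*Proof of Lemma A.6.* The function $\delta$ is supported on an interval $D$ of length $h$, with $|\delta|\le\varepsilon$ and $|\delta'|\le\varepsilon/h$. Let $\mathsf H_{\mathbf t}$ be the divergence conditional on the design, so that $\mathsf H=\mathbb E\,\mathsf H_{\mathbf t}$. Let $N_D$ be the number of design points in $D$. Let $d_j$ be the distance from $t_j$ to the nearest other design point.

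**Bounds for a fixed design.** Removing the errors and dividing by $e^{\theta_b}$ cannot decrease the divergence. It therefore suffices to compare $Z$ with $e^\delta Z$ at the ordered times $s_1<\dots<s_r$. Put $\delta_j=\delta(s_j)$ and $\Delta_j=s_j-s_{j-1}$. The two transition laws from a state $z$ are

$$
\mathcal N(z,\Delta_j)\quad\text{and}\quad\mathcal N\big(e^{\delta_j-\delta_{j-1}}z,\ e^{2\delta_j}\Delta_j\big).
$$

The initial laws are centered, with variance ratio $e^{2\delta_1}$. Since $\mathbb EZ(t)^2\le2$, the chain rule for the Kullback–Leibler divergence gives

$$
\mathsf H_{\mathbf t}\lesssim\sum_{j=1}^r\delta_j^2+\sum_{j=2}^r\frac{(\delta_j-\delta_{j-1})^2}{\Delta_j}\lesssim\varepsilon^2\sum_{j:\,t_j\in D}\frac1{d_j}. \tag{11}
$$

There are three further bounds.

- The second sum in (11) vanishes if $N_D=0$, and it is always at most $\int\delta'^2\le\varepsilon^2/h$. Hence $\mathsf H_{\mathbf t}\lesssim\varepsilon^2N_D/h$.
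- If $\nu>0$, revealing $Z$ leaves a Gaussian shift problem. Hence $\mathsf H_{\mathbf t}\lesssim\varepsilon^2N_D/\nu^2$.
- The two laws coincide when $N_D=0$. Hence $\mathsf H_{\mathbf t}\le N_D$.

As $\eta=h+\nu^2+\varepsilon^2$, the smallest of the three gives

$$
\mathsf H_{\mathbf t}\lesssim\varepsilon^2N_D/\eta. \tag{12}
$$

**Averaging over the design.** If $r\eta\ge1$, then $\ell(p)\ge1/(2r\eta)$. The claim follows from (12) and $\mathbb EN_D=rh$.

Suppose that $r\eta<1$. Let $E$ be the event that some $t_j\in D$ has $d_j\le\eta$. Because $h\le\eta$, on $E$ every design point in $D$ has $d_j\le\eta$. Thus

$$
\mathbb E[N_D\mathbf 1_E]\le\sum_{j\ne l}\mathbb P(t_j\in D,\ |t_j-t_l|\le\eta)\le2r^2h\eta .
$$

By (12), the event $E$ contributes $O(\varepsilon^2r^2h)$. On its complement we use (11), together with

$$
\mathbb E\Big[\frac{\mathbf 1\{d_j>\eta\}}{d_j}\,\Big|\,t_j\Big]\le r+2(r-1)\int_\eta^{1/r}\frac{dx}x\lesssim r\,\ell(p).
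$$

The complement therefore contributes $O(\varepsilon^2r^2h\,\ell(p))$. Since $\ell(p)\ge\log2$ here, the claim follows. ∎

### A.4 Explicit rates

*Proof of Corollary 4.2.* If $p\le2p_n$, then $\omega(1/p_n)\le2\omega(1/p)$ and we are done. Otherwise $p_n<p/2\le nr/2$. Using $\Phi(p_n)\ge n$, $p_n\ge r$ and $1/\ell(p_n)\le1+r\eta_{p_n}$, we obtain

$$
\omega(1/p_n)^2\le\frac{p_n}{nr}\Big(\frac2r+\nu^2+\omega(1/p_n)^2\Big)\le\frac p{nr}\Big(\frac1r+\nu^2\Big)+\frac12\omega(1/p_n)^2 .
$$

Rearranging completes the proof. ∎

*Proof of Corollary 4.3.* Let $p=p_n\le nr$ and $T=(nr^2\Lambda)^{-2\alpha/(2\alpha+1)}$. We have $\ell(p)\le\ell(nr)=\Lambda$, and

$$
p^{1+2\alpha}\ge nr^2\ell(p),\quad\text{with equality if }p>r. \tag{13}
$$

If $p>r$, then $T\le p^{-2\alpha}$. If $p=r$, then $\Lambda\ge\ell(r)\ge1/(4r)$, and (13) gives $r^{2\alpha}\ge n/4$. In that case $T\le(nr/4)^{-2\alpha/(2\alpha+1)}\le4/n$. Thus $T\lesssim R_n$.

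For the reverse bound we may assume that $p^{-2\alpha}\ge1/n$. By (13), it suffices to show that $\Lambda\lesssim\ell(p)$. Put $\beta=1\wedge2\alpha$ and $y=p^\beta/r$. If $\nu^2\ge p^{-\beta}$, then $\eta_p\le3\eta_{nr}$ and $\Lambda\le3\ell(p)$. Otherwise,

$$
\ell(p)\ge\tfrac13\log(1+y),\qquad \Lambda\le\log\big(1+y(nr/p)^\beta\big).
$$

For $\alpha\le1/2$, (13) gives $nr/p\le y/\ell(p)\le3(1+y)$. Hence $\Lambda\le3\log(1+y)$.

For $\alpha>1/2$, we have $y\ge1$, $\ell(p)\gtrsim1$ and $\Lambda\le\log(1+n)$. By (13) and $np^{-2\alpha}\ge1$, we get $p\gtrsim r^2$, and so $p\lesssim y^2$. Using (13) again, $n\lesssim p^3\lesssim y^6$. Hence $\Lambda\lesssim\log(1+y)$ in this case too. ∎

### A.5 Data-driven tuning

The selection rule combines minimum distance estimation (Yatracos, 1985) with the median of means (Nemirovsky and Yudin, 1983).

**Lemma A.7.** *Let $g$ be $v$ or $K$, and let $g_1,\dots,g_M$ be deterministic candidates with $\|g_a\|\lesssim1$. From $N$ curves one can select an index $\hat a$, without using $\omega$ or $\nu$, such that*

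$$
\mathbb E\|g_{\hat a}-g\|^2\lesssim\min_a\|g_a-g\|^2+\frac{\log(2M)}N .
$$

*Proof.* For $\|f\|=1$, one curve gives an unbiased estimator of $\langle g,f\rangle$, namely

$$
\frac1r\sum_jf(t_j)Y_j^2\qquad\text{or}\qquad\frac1{r(r-1)}\sum_{j\ne l}f(t_j,t_l)Y_jY_l .
$$

Its second moment is $O(1)$ by Jensen's inequality.

Let $b=2\lceil\log_2M\rceil+3$. If $N<b$, or if all the candidates coincide, any index will do. Otherwise, form $b$ groups of $\lfloor N/b\rfloor$ curves, and let $T(f)$ be the median of the group means. Each group mean has variance at most some $\tau^2\lesssim b/N$.

Let $\mathcal D$ be the set of normalized nonzero differences of candidates, and let $\zeta=\max_{f\in\mathcal D}|T(f)-\langle g,f\rangle|$. If a median deviates by more than $x\tau$, then so do at least half of the group means. Chebyshev's inequality and a union bound give

$$
\mathbb P(\zeta>x\tau)\le M^2(2/x)^b\le(4/x)^b,\qquad x\ge4 .
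$$

Since $b\ge3$, it follows that $\mathbb E\zeta^2\lesssim b/N$.

Choose $\hat a$ to minimize $\max_{f\in\mathcal D}|\langle g_a,f\rangle-T(f)|$. For any $a$, testing in the direction of $g_{\hat a}-g_a$ gives

$$
\|g_{\hat a}-g_a\|\le2\max_{f\in\mathcal D}|\langle g_a,f\rangle-T(f)|\le2\|g_a-g\|+2\zeta .
$$

The triangle inequality completes the proof. ∎

*Proof of Theorem 4.5.* Assume $n\ge8$. The estimation and selection batches together use fewer than $6\cdot2^I\le n$ curves. Each stage has at most $M=(2+\log_2n)^3$ candidates, and they are uniformly bounded. They include the choice of Section 3.4, because $p_{\gamma N}\le nr$ for every $\gamma\le1$.

Put $R'_x=R_x+\log(2M)/x$. This function is nonincreasing and satisfies the same doubling bound as $R_x$. Applying Lemma A.7 conditionally on the candidates gives (7) with $R'$ in place of $R$ and a larger $C_1$. The constant $\gamma$ now appears only in the analysis, and we choose it for this $C_1$.

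The induction of Appendix A.2 gives $e_I\lesssim R'_n$. Lemmas A.2, A.3 and A.7, applied at the last stage, then give $\mathbb E\|\widehat K^{\mathrm{ad}}-K\|^2\lesssim R'_n$, which is the claim. ∎
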